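# Dimension of Kronecker Product Models with Many Hidden Variables

Claude

*Autonomous unpublished manuscript*

### A matroid formula for arbitrary visible exponential families

**Abstract.** A Kronecker product model couples a visible and a hidden exponential family through all products of their sufficient statistics and then sums out the hidden variables. We determine its dimension for every visible family and every hidden hierarchical model with interactions of bounded order and sufficiently many variables. If the visible and hidden statistics have ranks $a$ and $b$, the dimension is one less than the largest number of visible states that can be divided into $b$ sets with linearly independent statistics. The required number of hidden variables depends only on $a$ and on the order of the interactions. The formula fails for some mixture models with arbitrarily many components. For two arbitrary factors we prove that it holds up to the sharp additive error $\binom{\lceil a/2\rceil}{2}$. We also show that the dimension is never smaller than that of the mixture with the same number of parameters, which answers a question of Montúfar and Morton.

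*Keywords:* expected dimension, Kronecker product, hierarchical model, Boltzmann machine, secant variety, Hadamard product, matroid union

*MSC2020:* 62R01, 14N07, 05B35

## 1 Introduction

A standard way to enlarge an exponential family is to let its parameters depend on variables that are not observed. Suppose that the hidden variables have an exponential family of their own and that every hidden statistic interacts with every visible one. The joint sufficient statistics then form a Kronecker product $A\otimes B$, and the visible marginals form the Kronecker product model $\mathcal M_{A\otimes B}$ of Montúfar and Morton [11]. A single hidden variable gives a mixture model. Independent hidden variables give a Hadamard product of mixtures, such as the restricted Boltzmann machine. In general the hidden variables interact with each other.

The dimension of the model tells how many of its parameters can be recovered from observations. If $A$ and $B$ have ranks $a$ and $b$, and $\mathcal X$ is the set of visible states, the expected dimension is $\min\{ab,|\mathcal X|\}-1$. Building on the tropical methods of [5, 6], Montúfar and Morton obtained this value for visible $k$-interaction models whose state space has a suitable packing or covering by Hamming balls. They also settled the binary restricted Boltzmann machine, by comparing it with a mixture whose dimension was known from [4]. They left more general visible factors open and asked for which $B$ the comparison with a mixture is valid. That comparison has since been extended to Hadamard products of secant varieties of toric varieties [2]. For the mixtures themselves, non-defectivity is known in wide ranges [9, 13], but no general dimension formula is available.

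For a general visible factor the parameter count is not the right prediction. If the columns of $A$ indexed by $S\subseteq\mathcal X$ have rank $r(S)$, then the unnormalized probabilities of the states in $S$ depend on only $b\,r(S)$ parameters. Therefore

$$\dim\mathcal M_{A\otimes B}\ \le\ \min_{S\subseteq\mathcal X}\big(|\mathcal X\setminus S|+b\,r(S)\big)-1. \tag{1}$$

The minimum is the rank of a matroid union. For mixtures the inequality can be strict, and the difference between secant varieties and matroid unions is the subject of [10]. Adding components does not help, since for every odd $b\ge3$ there is a strict example with $a=3$.

Our main result, Theorem 18, shows that adding hidden variables does help. *Equality holds in (1) for every real matrix $A$ and every hidden hierarchical model with interactions of order at most $k$ and at least $(k+1)K(a)$ variables.* The function $K$ depends on $a$ alone. The hidden interaction structure and state spaces are arbitrary. So is the number of visible states, which means that the critical range $|\mathcal X|\approx ab$ is included. Our general bound on $K$ is exponential. It becomes polynomial when the hidden model has many disjoint connected non-faces, as is the case for paths, grids and $k$-interaction models with $k\ge2$. It is linear for independent binary hidden units.

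The proof treats a Kronecker product model as a perturbation of a mixture. The mixture misses the bound (1) by an amount that depends only on $a$, and this loss can be repaired by changing a bounded number of columns of its Jacobian. A hidden model does not allow such changes directly. However, each missing interaction supplies one perturbation of the mixture. Since the mixture is symmetric in its components, if one perturbation fails to raise the rank, then all its relabelings fail as well. We show that there are enough relabelings to imitate the required changes of columns. Only isolated binary units escape this argument, and for them we use the multiplicative structure of the model.

The remaining sections are arranged in the following way. Section 2 describes the Jacobian and proves the comparison with mixtures for all $B$. Section 3 gives the sharp bound on the error in (1). Section 4 studies perturbations of mixtures. Section 5 treats isolated binary hidden units. Section 6 proves the main theorem. Section 7 lists open questions, and the Appendix contains examples that delimit the results.

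## 2 The Kronecker Product Model

Let $\mathcal X$ and $\mathcal Y$ be finite sets, and let $A\in\mathbb R^{a\times\mathcal X}$ and $B\in\mathbb R^{b\times\mathcal Y}$ have ranks $a$ and $b$. We assume that each matrix has distinct columns and that the row spans $V$ of $A$ and $W$ of $B$ contain the constant vectors. In particular, no two columns $A_x$ are proportional. For $S\subseteq\mathcal X$ we write $r(S)=\operatorname{rank}(A_x)_{x\in S}$. When we replace $\mathcal X$ by a subset, we keep $a$ as an upper bound for the rank.

Products and functions of vectors are taken entrywise. The group $\mathcal T=\{e^v: v\in V\}$ spans $\mathbb R^{\mathcal X}$, because the powers $\tau^0,\dots,\tau^{|\mathcal X|-1}$ of an element with distinct entries form a basis. *Generic* means outside a proper analytic subset. An analytic family of matrices has its maximal rank at generic points, and a limit of its members has at most that rank.

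**Definition 1.** The Kronecker product model $\mathcal M_{A\otimes B}$ consists of the distributions $p_\theta(x)\propto\sum_{y\in\mathcal Y}e^{\theta(x,y)}$ with $\theta\in V\otimes W$.

For vectors $q_1,\dots,q_b\in\mathbb R^{\mathcal X}$, let $q(x)=(q_i(x))_i$ and

$$M(q)=\big(A_x\otimes q(x)\big)_{x\in\mathcal X}.$$

This matrix has row span $Vq_1+\dots+Vq_b$. By [11, Section 2],

$$\dim\mathcal M_{A\otimes B}+1=\max_\theta\operatorname{rank}M(q^\theta),\qquad q^\theta_i=\sum_yB_{i,y}\,e^{\theta(\cdot,y)}. \tag{2}$$

We call $M(q^\theta)$ the Jacobian. A *dependency* of a matrix is a vector in its right kernel. Changing the basis of $W$, or multiplying the $q_i$ by non-zero scalars, does not affect the dependencies.

**Definition 2.** For $S\subseteq\mathcal X$ and $s\ge0$ let

$$\rho_s(S)=\min_{S'\subseteq S}\big(|S\setminus S'|+s\,r(S')\big).$$

The set $S$ is *sparse* if $|S'|\le b\,r(S')$ for all $S'\subseteq S$.

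By the matroid union theorem of Edmonds and Nash-Williams [12, Chapter 42], $\rho_s(S)$ is the largest cardinality of a union of $s$ subsets of $S$, each indexing linearly independent columns of $A$. In particular, $\mathcal X$ has a sparse subset of cardinality $\rho_b(\mathcal X)$.

**Proposition 3.** *We have $\dim\mathcal M_{A\otimes B}\le\rho_b(\mathcal X)-1$. Equality holds if every sparse set indexes linearly independent columns of the generic Jacobian.*

*Proof.* The columns indexed by $S$ lie in a space of dimension $b\,r(S)$, which gives the bound. For the equality, use a sparse set of cardinality $\rho_b(\mathcal X)$. ∎

If $B$ is the identity matrix $I_b$, the model is the $b$-mixture of the visible family, and its Jacobians are the matrices $M(t)$ with $t\in\mathcal T^b$. These arise as limits for every hidden factor.

**Lemma 4.** *For a suitable basis of $W$, every $t\in\mathcal T^b$ is a limit of tuples $q^\theta$ whose members have been multiplied by positive scalars.*

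*Proof.* Choose $w\in W$ with distinct entries. Go through $\mathcal Y$ in decreasing order of $w$, and select each column of $B$ that is independent of the preceding ones. Let $y_1,\dots,y_b$ be the selected states, and change the basis so that $B_{y_i}$ is the $i$-th unit vector. Every other column is a combination of selected columns that precede it. Hence $B_{i,y}\ne0$ and $y\ne y_i$ imply $w(y)<w(y_i)$.

Let $\theta(x,y)=\sum_iB_{i,y}\log t_i(x)+\alpha w(y)$. Then $e^{-\alpha w(y_i)}q_i^\theta\to t_i$ as $\alpha\to\infty$. ∎

Together with (2), this answers the question in [11, Section 9].

**Theorem 5.** *For all $A$ and $B$, we have $\dim\mathcal M_{A\otimes B}\ge\dim\mathcal M_{A\otimes I_b}$.*

The case of independent binary hidden variables is in [11, Section 8]. Hadamard products of secant varieties of toric varieties are treated in [2, Theorem 4.3].

## 3 Mixture Models

For $S\subseteq\mathcal X$, let $D_s(S)$ be the dimension of the restriction of $Vt_1+\dots+Vt_s$ to $S$, for generic $t_i\in\mathcal T$. Thus $D_b(\mathcal X)=\dim\mathcal M_{A\otimes I_b}+1$. Since we may divide all $t_i$ by $t_s$, the increments satisfy

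$$\delta_s:=D_s(S)-D_{s-1}(S)=r(S)-\dim\big(V\cap(Vt_1+\dots+Vt_{s-1})\big),$$

with all spaces restricted to $S$. Hence $r(S)=\delta_1\ge\delta_2\ge\dots\ge0$.

The next lemma adapts the stationarity argument of Ådlandsvik [1] and of Taveira Blomenhofer and Casarotti [13] to the action of $\mathcal T$.

**Lemma 6.** *Suppose that $\delta_s=\delta_{s+1}$. Then there is a set $S'\subseteq S$ with $D_s(S')=s\,r(S')$ such that, on $S$ and for generic $t$,*

$$V't_1+\dots+V't_s=\mathbb R^{S\setminus S'},\qquad\text{where }V'=\{u\in V:u|_{S'}=0\}.$$

*Moreover, $D_s(S)=\rho_s(S)$. Any $a+1$ consecutive positive integers include such an $s$.*

*Proof.* We restrict all vectors to $S$. Let $T=Vt_1+\dots+Vt_{s-1}$ and $K=V\cap T$. By hypothesis, adding a generic summand to $T$ does not change $K$. We can therefore exchange the $t_i$ one at a time, and $K$ is the same for all generic choices.

Replacing each $t_i$ by $t_i/\tau$ shows that $\tau K\subseteq T$ for any fixed $\tau\in\mathcal T$ and generic $t$. Finitely many $\tau$ span $\mathbb R^S$. Thus $T$ contains $\mathbb R^{S\setminus S'}$, where $S'$ is the common zero set of $K$.

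It follows that $D_j(S)=|S\setminus S'|+D_j(S')$ for $j\ge s-1$, so $\delta_s$ is also the $s$-th increment for $S'$. On the other hand, $r(S')\le r(S)-\dim K=\delta_s$. Hence the first $s$ increments for $S'$ all equal $r(S')$. This gives $D_s(S')=s\,r(S')$ and $D_s(S)\ge\rho_s(S)$, and the reverse inequality is Proposition 3.

The sum $Vt_1+\dots+Vt_s$ is direct on $S'$. So if $\sum_iu_it_i$ lies in $\mathbb R^{S\setminus S'}$, then all $u_i$ lie in $V'$. The last assertion holds because the increments are non-increasing integers between $0$ and $a$. ∎

From now on let

$$\Delta=\binom{\lceil a/2\rceil}{2}.$$

**Theorem 7.** *For all $A$ and $B$,*

$$\rho_b(\mathcal X)-\Delta\ \le\ \dim\mathcal M_{A\otimes B}+1\ \le\ \rho_b(\mathcal X).$$

*Proof.* By Proposition 3 and Theorem 5, it suffices to show $\rho_b-D_b\le\Delta$ for $S=\mathcal X$. Suppose that $D_b<\rho_b$. Let $s_0<b<s_1$ be the nearest integers with $D_s=\rho_s$. By Lemma 6, we have $\delta_{s_0+1}>\dots>\delta_{s_1}$.

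Put $e=\delta_{b+1}$. The inequalities $\rho_b\le\rho_{s_1}$ and $\rho_b\le\rho_{s_0}+(b-s_0)a$ give

$$\rho_b-D_b\le\sum_{b<s\le s_1}\delta_s\le\binom{e+1}2,\qquad \rho_b-D_b\le\sum_{s_0<s\le b}(a-\delta_s)\le\binom{a-e}2.$$

One of the numbers $e+1$ and $a-e$ is at most $\lceil a/2\rceil$. ∎

The error $\Delta$ occurs for every $a$ (Example 21). We also need to know where the dependencies of a mixture are supported. Assume $b>a$, and call $S$ *dense* if $D_{b-a}(S)=(b-a)\,r(S)$. On a dense set, a sum of at most $b-a$ generic spaces $Vt_i$ is direct. A dense set also satisfies $b\,r(S)-|S|\le a^2$.

**Lemma 8.** *Let $t\in\mathcal T^b$ be generic and let $q$ be sufficiently close to $t$. Then the support of every dependency of $M(q)$ is dense.*

*Proof.* For each $S\subseteq\mathcal X$, apply Lemma 6 with some $s$ between $b-a$ and $b$. The resulting set $S'$ is dense. On $S$ we have $\sum_iV'q_i\subseteq\mathbb R^{S\setminus S'}$, with equality at $q=t$ and hence nearby. A dependency with support $S$ is orthogonal to this space, so $S=S'$. ∎

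## 4 Twisted Mixtures

Here we describe perturbations of a mixture that remove its defect. The components are indexed by a set $\mathcal Z$ of cardinality $b$.

**Definition 9.** A *twist of order $h$* assigns to each $t\in\mathcal T^{\mathcal Z}$ the tuple

$$q_z=t_z\sum_{L\in\mathcal I}\ \prod_{l\in L}n_l(z)\,g_l,\qquad z\in\mathcal Z. \tag{3}$$

Here $\mathcal I$ is a family of subsets of $[h]$ containing the empty set and all singletons, $n_1,\dots,n_h\in\mathbb R^{\mathcal Z}$, and $g_1,\dots,g_h$ are Laurent monomials in the $t_z$. We impose two conditions.

- **(T1)** At most $b/2$ indices occur in the monomials, and $g_l=t_{p_l}t_{o_l}^{\pm1}g_l'$. The indices $p_l$ are distinct and different from all $o_k$. None of the $p_l$ and $o_l$ occurs in any $g'_k$. The $o_l$ are either all distinct (a *separated* twist) or all equal (a *rooted* twist).
- **(T2)** There are $2h$ distinct indices $i_1,i_1',\dots,i_h,i_h'$ that do not occur in the monomials, such that the matrix $P_{lk}=n_l(i_k)-n_l(i_k')$ has non-zero permanent.

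A twist of order $0$ is the mixture itself.

We first show that changing a few columns makes the Jacobian of the mixture independent. The proof is a local improvement argument in the spirit of Geelen's work on matrix completion [8].

**Lemma 10.** *Let $\mathcal X$ be sparse and $b\ge2a$. There are a set $I\subseteq\mathcal X$ with $|I|\le a\Delta$ and a vector $\gamma\in\mathbb R^{\mathcal Z}$ with entry sum zero such that, for generic $t$, the vectors*

$$A_x\otimes t(x)\quad(x\notin I),\qquad A_x\otimes\gamma\,t(x)\quad(x\in I)$$

*are linearly independent.*

*Proof.* Split $\mathcal Z$ into two parts of sizes $\lfloor b/2\rfloor$ and $\lceil b/2\rceil$. Let $\gamma$ be a non-zero vector with entry sum zero that is constant on each part. For $J\subseteq\mathcal X$ consider

$$q_z=t_z(1+\gamma_z\kappa),$$

where $t$ is generic and $\kappa\in\mathbb R^{\mathcal X}$ is a small generic vector supported on $J$. Let $k(J)$ be the dimension of the space of dependencies of $M(q)$, and let $S(J)$ be the union of their supports. Theorem 7 gives $k(\emptyset)\le\Delta$, and Lemma 8 shows that $S(J)$ is dense.

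Enlarging $J$ cannot increase $k(J)$. If $k(J)$ stays the same, then $S(J)$ can only grow, since $x\in S(J)$ exactly when deleting column $x$ lowers the dimension of the space of dependencies.

Suppose that $k(J)>0$. We claim that adding a suitable point to $J$ lowers $k(J)$ or raises $r(S(J))$. Assume the contrary. Write $S=S(J)$, and let $R$ consist of all $x$ for which $A_x$ lies in the span of $(A_{x'})_{x'\in S}$. After adding any point to $J$, the dependencies are still supported in $R$. So the generic rank of the columns indexed by $R$ remains $|R|-k(J)$.

By sparsity this rank is less than $b\,r(R)$. Hence there are $u_z\in V$, not all zero on $R$, with $\sum_zu_zq_z=0$ on $R$.

At a point where a family of matrices has maximal rank, its derivative pairs the left and right kernels to zero. Differentiating with respect to $\kappa_x$ gives

$$c_x\sum_z\gamma_zu_z(x)t_z(x)=0$$

for every dependency $c$ and every $x\in R$. Therefore $\sum_z\gamma_zu_zt_z=0$ on $S$, and then also $\sum_zu_zt_z=0$ on $S$. So the sum of the $u_zt_z$ over each of the two parts vanishes on $S$. Both parts have at most $b-a$ elements and $S$ is dense. Thus all $u_z$ vanish on $S$, and hence on $R$. This contradiction proves the claim.

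After at most $a\Delta$ steps we reach a set $J$ with $k(J)=0$. The exterior product of the columns of $M(q)$ is then a non-zero multi-affine polynomial in $(\kappa_x)_{x\in J}$. Take $I$ to be the support of a monomial whose coefficient is non-zero for generic $t$. ∎

Next we show that relabeling the monomials of a twist produces a spanning set.

**Lemma 11.** *Let $|\mathcal X|\le ab$ and $1\le h\le a\Delta$, and let $E\subseteq\mathcal Z$ have at least $b/4$ elements. Fix $h$ signs. For generic $t$, the tensors*

$$t_{p_1}t_{o_1}^{\pm1}\otimes\dots\otimes t_{p_h}t_{o_h}^{\pm1}$$

*span $(\mathbb R^{\mathcal X})^{\otimes h}$ in each of the following situations.*

- *The indices range over all $2h$-tuples of distinct elements of $E$, and $b$ exceeds a bound of order $O(a^7)$.*
- *We have $o_1=\dots=o_h=o$, the indices $o,p_1,\dots,p_h$ range over all tuples of distinct elements of $E$, and $b$ exceeds a bound of order $\exp(O(a^3\log a))$.*

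*Proof.* It suffices to find one $t$ for which the tensors span. Let $N=|\mathcal X|$ and let $\tau\in\mathcal T$ have distinct entries. We choose the $t_z$ to be powers of $\tau$ in such a way that all tensors $\tau^{s_1}\otimes\dots\otimes\tau^{s_h}$ with $0\le s_l<N$ occur.

In the first situation, let $n=\lceil\sqrt{ab}\rceil$ and $b\ge256ah^2$. Then $E$ contains $2h$ disjoint groups of size $n$. Assign the values $\tau^j$ to the group for $p_l$, and the values $\tau^{\pm nj}$ to the group for $o_l$, where $0\le j<n$.

In the second situation, let $\pi_1,\dots,\pi_h$ be the first $h$ primes above $16(a+2)(h+1)$, and let $Q$ be their product. Then $Q=\exp(O(a^3\log a))$. Assume $b\ge16(h+1)Q$, and choose $h+1$ disjoint groups in $E$, each of size at least $b/(8(h+1))$.

Assign the values $\tau^\lambda$, $0\le\lambda<Q$, to the group for $o$. Assign to the group for $p_l$ the values $\tau^\mu$, where $\mu$ is a multiple of $\pi_l$ with $-Q<\mu<N+Q$. There are at most $(a+2)b/\pi_l+1$ such values, so the group is large enough. Given $s_1,\dots,s_h$, the Chinese remainder theorem provides a $\lambda$ such that $\pi_l$ divides $s_l\mp\lambda$ for every $l$. ∎

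**Proposition 12.** *There are bounds $b_1(a)=O(a^9)$ and $b_2(a)=\exp(O(a^3\log a))$ with the following property. Let $b\ge b_1(a)$ and let $\mathcal X$ be sparse and dense. Then there is an $h\le a\Delta$ such that, for every separated twist of order $h$, the columns of $M(q)$ are independent for generic $t$. If $b\ge b_2(a)$, the same holds for every rooted twist of order $h$.*

*Proof.* Take $I$ and $\gamma$ from Lemma 10, and let $h=|I|$. The case $h=0$ is immediate. Suppose that $h\ge1$ and that the columns of $M(q)$ are dependent for all $t$.

*Step 1: a multilinear identity.* Multiplying $t_{p_l}$ by a scalar $\varepsilon_l>0$ rescales one block of rows and replaces $g_l$ by $\varepsilon_lg_l$. Thus the exterior product of the columns still vanishes when each $g_l$ in (3) is replaced by $\varepsilon_lg_l$. Let

$$F_t(n_1,\dots,n_h;g_1,\dots,g_h)$$

be the coefficient of $\varepsilon_1\cdots\varepsilon_h$ in this product. It is defined for arbitrary $n_l\in\mathbb R^{\mathcal Z}$ and $g_l\in\mathbb R^{\mathcal X}$, and it is linear in each of these $2h$ arguments. On the data of the twist it vanishes for all $t$. An identity of this kind remains true after any relabeling of $\mathcal Z$ in its arguments, since permuting the components only permutes the rows of the matrix.

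If the $g_l$ are the indicators $\mathbf 1_{x_l}$ of distinct points, then $F_t$ is the exterior product of the columns of $M(t)$, with column $x_l$ replaced by $A_{x_l}\otimes n_lt(x_l)$. Define the symmetric multilinear map

$$\Psi_t(\gamma^1,\dots,\gamma^h)=\sum_{\varphi}F_t(\gamma^1,\dots,\gamma^h;\mathbf 1_{\varphi(1)},\dots,\mathbf 1_{\varphi(h)}),$$

where $\varphi$ runs over the bijections $[h]\to I$. Lemma 10 says that $\Psi_t(\gamma,\dots,\gamma)\ne0$ for generic $t$.

*Step 2: disjoint pairs.* Let $d_k=\mathbf 1_{i_k}-\mathbf 1_{i_k'}\in\mathbb R^{\mathcal Z}$. We claim that

$$\Psi_t(d_1,\dots,d_h)\ne0\quad\text{for generic }t. \tag{4}$$

The map $\Psi_t$ depends on an argument $\beta$ only through the tuple $\ell(\beta)=(A_x\otimes\beta t(x))_{x\in I}$, taken modulo the columns of $M(t)$ outside $I$. These columns are independent and $\mathcal X$ is dense. Hence $\ell$ takes values in a space of dimension at most $n=h(a^2+h)$.

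By symmetry, the generic dimension of the affine span of $\{\ell(\mathbf 1_z):z\in G\}$ depends only on $|G|$. So any $n+1$ of the points $\ell(\mathbf 1_z)$ affinely span all of them.

Require $b\ge h(n+1)$, which is a bound of order $O(a^9)$, and choose $h$ disjoint groups of $n+1$ indices. Since $\gamma$ has entry sum zero, we can replace it in the $k$-th argument by a linear combination of differences $\mathbf 1_z-\mathbf 1_{z'}$ from the $k$-th group. Expanding shows that $\Psi_t$ is non-zero on the differences of some $h$ disjoint pairs. By symmetry this gives (4).

*Step 3: relabeling.* For $s\in\{0,1\}^h$, exchange $i_k$ and $i_k'$ whenever $s_k=1$. This fixes the monomials and replaces $n_l$ by $n_l-\sum_ks_kP_{lk}d_k$. The alternating sum of these $2^h$ identities extracts the coefficient of $s_1\cdots s_h$, and gives

$$\sum_{\pi\in S_h}\Big(\prod_lP_{l,\pi(l)}\Big)F_t(d_{\pi(1)},\dots,d_{\pi(h)};g_1,\dots,g_h)=0. \tag{5}$$

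Let $E$ be the set of indices that differ from all $i_k,i_k'$ and occur in no $g_l'$. Then $|E|\ge b/2-2h\ge b/4$, provided that $b\ge8h$. Permuting $E$ changes (5) only by relabeling the $p_l$ and $o_l$. The fixed vectors $g_l'$ have no zero entries. By Lemma 11 and multilinearity, (5) therefore holds at generic $t$ for *all* $g_1,\dots,g_h\in\mathbb R^{\mathcal X}$.

Now put $g_l=\mathbf 1_{\varphi(l)}$ and sum over the bijections $\varphi\colon[h]\to I$. The result is $\operatorname{per}(P)\,\Psi_t(d_1,\dots,d_h)=0$, contrary to (T2) and (4). ∎

## 5 Hadamard Products

An isolated binary hidden unit does not provide the indices required in (T2). It does split off a Hadamard factor of the model, and we use this instead.

The first lemma is a version of the differential argument of Ax [3]. It allows us to work with irrational sufficient statistics.

**Lemma 13.** *Let $F$ be a connected complex submanifold of $(\mathbb C^*)^n$, and let $h_1,\dots,h_N$ be Laurent polynomials without zeros on $F$. Put $\omega_\mu=\sum_i\mu_i\,dh_i/h_i$. Suppose that the tangent spaces of $F$ are the common kernels of the forms $\omega_\lambda$, for $\lambda$ in a fixed subspace $E\subseteq\mathbb C^N$. Then*

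$$\{\mu:\omega_\mu|_F=0\}=E+R$$

*for a subspace $R$ defined over $\mathbb Q$.*

*Proof.* The Zariski closure $\Gamma$ of $F$ is irreducible. Let $R=\{\mu:\omega_\mu|_\Gamma=0\}$. Taking residues on a smooth projective model of $\Gamma$ shows that each $\mu\in R$ satisfies $\sum_i\mu_i\operatorname{div}(h_i)=0$. The solutions of this system are spanned by integer vectors. Each integer solution makes $\prod_ih_i^{\mu_i}$ constant and hence lies in $R$. So $R$ is defined over $\mathbb Q$.

Among the forms $\omega_\lambda|_\Gamma$, $\lambda\in E$, choose a basis $\eta_1,\dots,\eta_s$ of their span over $\mathbb C(\Gamma)$. At general points of $F$, its tangent space is the common kernel of the $\eta_i$ in the tangent space of $\Gamma$.

Suppose that $\omega_\mu|_F=0$. Then $\omega_\mu\wedge\eta_1\wedge\dots\wedge\eta_s$ vanishes at these points, and hence on $\Gamma$. So $\omega_\mu=\sum_if_i\eta_i$ on $\Gamma$, with rational functions $f_i$. All these forms are closed, so $\sum_idf_i\wedge\eta_i=0$. This gives $df_i\wedge\eta_1\wedge\dots\wedge\eta_s=0$ for each $i$. Thus $f_i$ is constant on $F$, and hence on $\Gamma$. Therefore $\mu\in E+R$. The other inclusion is clear. ∎

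Consider finitely many marginals of exponential families, in logarithmic coordinates:

$$L_j(\theta_j)=\log f_j,\qquad f_j(x)=\sum_{y\in\mathcal Y_j}e^{\theta_j(x,y)}.$$

Here $\theta_j$ ranges over a linear subspace of $\mathbb R^{\mathcal X\times\mathcal Y_j}$. Let $T_j\subseteq\mathbb C^{\mathcal X}$ be the complexified image of the derivative of $L_j$. For a subspace $C\subseteq\mathbb C^{\mathcal X}$, let $d_j(C)$ be the generic rank of the standard bilinear pairing on $C\times T_j$.

The following statement is an analogue of Kneser's theorem on sumsets. A related use of subtori occurs in the dimension formula for amoebas [7].

**Lemma 14.** *There is a fixed subspace $C\subseteq\mathbb C^{\mathcal X}$ such that, for generic parameters, $T=\sum_jT_j$ contains $C^\perp$ and has codimension $\dim C-\sum_jd_j(C)$.*

*Proof.* Work in a small complex neighborhood $\mathcal O$ of a generic real parameter. Let $U=\bigcap_{\theta\in\mathcal O}T(\theta)$ and $C=U^\perp$. The map $\sum_jL_j$ modulo $U$ has constant rank. We may assume that its fibers are connected manifolds and that its image is a manifold. The tangent space of the image is $T/U$, so $T$ is constant on each fiber.

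For a fiber $F$, let $U_F$ be the span of all vectors $dL_j(\xi)$, where $j$ is arbitrary and $\xi$ is tangent to $F$ at any point. Then $U_F\subseteq T(\theta)$ for $\theta\in F$.

Apply Lemma 13 to the image of $F$ in the torus with coordinates $e^{\theta_j(x,y)}$, taking these coordinates and the $f_j(x)$ as the functions $h_i$. The space $E$ records the linear constraints on the $\theta_j$ and the constancy of $\sum_jL_j$ modulo $U$. It does not depend on $F$. The annihilator of $U_F$ is determined by $E+R$. Therefore only countably many spaces $U_F$ occur.

One of them, say $U'$, occurs on a set of parameters that is not a null set. The condition $U'\subseteq T(\theta)$ is analytic, so it holds throughout $\mathcal O$. Thus $U'\subseteq U$.

Choose a parameter in that set at which all the ranks $d_j(C)$ are attained. If $\sum_jdL_j(\xi_j)\in U$, then $(\xi_j)_j$ is tangent to the fiber, so every summand lies in $U$. Hence $T/U$ is the direct sum of the spaces $(T_j+U)/U$, which have dimensions $d_j(C)$. ∎

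Let $\sigma(s)=e^s/(1+e^s)$. A binary unit has $L_j(v)=\log(1+e^v)$ with $v\in V$. Its pairing with $C$ is represented by the linear map

$$J_v(c)=\sum_xc_x\,\sigma(v_x)A_x.$$

We will use leading terms. If $\mathcal X$ is ordered, the *leading point* of a non-zero vector is the first point of its support. A subspace $C$ has exactly $\dim C$ leading points, and restriction to them is injective on $C$.

**Lemma 15.** *Let $\mathcal X$ be sparse and $b\ge6a$. Let $C\subseteq V^\perp$ be a complex subspace on which every $J_v$ has rank at most $d$. Then $\dim C\le(b-1)d$.*

*Proof.* Suppose that $k=\dim C\ge(b-1)d+1$. Replace $\mathcal X$ by the support of $C$. Since $k\le|\mathcal X|-r(\mathcal X)\le(b-1)r(\mathcal X)$, we have $d<r(\mathcal X)$. In particular $b>6d$.

*Step 1: reduction to rank $d+1$.* Let $w\in V$ have distinct entries. Let $G(w)$ be the set of leading points of $C$ when $\mathcal X$ is ordered by decreasing $w_x$. Subtracting a constant, we may assume that $w$ is negative. If $c$ has leading point $x$, then $e^{-\alpha w_x}J_{\alpha w}(c)\to c_xA_x$ as $\alpha\to\infty$. So $r(G(w))\le d$, and in particular $d\ge1$. Since $k>b(d-1)$, sparsity gives $r(G(w))=d$.

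Every vertex of $\operatorname{conv}\{A_x\}$ belongs to some $G(w)$. Hence two adjacent chambers of the arrangement of hyperplanes $w_x=w_{x'}$ give sets $G$ and $G'$ with different spans. At a general point of their common wall, the differences between tied columns are all parallel. The sets $G$ and $G'$ meet the same classes of tied points. It follows that $r(G\cup G')=d+1$ and $r(G\cap G')\le d-1$.

Let $R$ consist of the points whose columns lie in the span of $G\cup G'$. Choose $w\in V$ with zero set $R$. The limit of $J_{v+\alpha w}$ is

$$c\mapsto J^0(c)+\sum_{x\in R}c_x\sigma(v_x)A_x,$$

with $J^0$ independent of $v$. Project its values to the span of $R$, identify $C$ with its restriction to $R$, and discard the other points.

We may now assume that $r(\mathcal X)=d+1$, that $C$ has full support, and that $J^0+J_v$ has rank at most $d$ on $C$ for all $v$. The condition $C\subseteq V^\perp$ is no longer needed. Since $|G\cup G'|\ge2k-b(d-1)$, we have

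$$|\mathcal X|=b(d+1)-\nu,\qquad 0\le\nu\le2d-2.$$

*Step 2: a sign condition.* Call $w\in V$ *regular* if the $|w_x|$ are distinct and non-zero. For regular $w$, define on $C$ the map

$$J^w(c)=J^0(c)+\sum_{w_x>0}c_xA_x.$$

It is the limit of $J^0+J_{\alpha w}$, so it has rank at most $d$. Order $\mathcal X$ by increasing $|w_x|$. If $c\in\ker J^w$ has leading point $x$, then

$$e^{\alpha|w_x|}(J^0+J_{\alpha w})(c)\to\pm c_xA_x.$$

Hence the image of $J^w$, together with the columns at the leading points of $\ker J^w$, spans a space $H_w$ of dimension at most $d$. There are at least $k-d>b(d-1)$ leading points, so $H_w$ is a hyperplane.

Let $u\in V$ be given by a non-zero linear form that vanishes on $H_w$. Its support has at most $|\mathcal X|-k+d$ elements, and thus at most

$$\omega=b+2d-1-\nu.$$

Call a non-zero element of $V$ *light* if its support has at most $\omega$ elements. We claim that the non-zero products $w_xu_x$ all have the same sign.

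Otherwise, after changing the sign of $u$ if necessary, the set $P=\{x:w_xu_x<0\}$ satisfies $0<|P|\le\omega/2<b-2d$. Perturb $w$, preserving its signs and the order of the $|w_x|$, so that the ratios $w_x/u_x$ on $P$ are distinct. Move to a regular vector $w'=w+su$, $s>0$, just beyond the first sign change, which occurs at some $x_0\in P$. The space

$$C'=\{c\in\ker J^w:c_{x_0}=0\}$$

lies in $\ker J^{w'}$ and has dimension at least $(b-2)d$.

Let $c\in C'$ be non-zero. Its leading point for $w$ is a zero of $u$, so that coordinate has not moved. The coordinates with $w_xu_x>0$ have moved away from zero. None of them can therefore be the leading point of $c$ for $w'$. So at least $(b-2)d-|P|>b(d-1)$ leading points of $C'$ for $w'$ are zeros of $u$. By sparsity, $H_{w'}=H_w$.

But $(J^{w'}-J^w)(c)=\pm c_{x_0}A_{x_0}$, and $C$ has full support. Thus $A_{x_0}\in H_w$, contrary to $u_{x_0}\ne0$. This proves the claim.

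*Step 3: violating the sign condition.* Consider $j$ linearly independent light vectors. Their common zero set has rank at most $d+1-j$, so their supports cover at least $jb-\nu$ points. If $j\ge2$, the number of points lying in exactly one support is at least

$$2(jb-\nu)-j\omega\ \ge\ j(b-2d+1)\ >\ \omega.$$

Hence no combination of them with all coefficients non-zero is light. The light vectors, taken up to scaling, thus form a linearly independent family $u^1,\dots,u^n$.

The same counts show that every non-empty subfamily has a member with two support points outside the supports of the other members. We can therefore order the family so that $u^i$ has two support points $x_i,x_i'$ at which $u^{i+1},\dots,u^n$ vanish.

Start with any $w\in V$ and treat $i=1,\dots,n$ in turn. Perturb $w$ slightly so that $w/u^i$ has different values at $x_i$ and $x_i'$. Then add a multiple of $u^i$ so that these two values have opposite signs. This preserves the signs arranged earlier. A last perturbation makes $w$ regular. Now $wu$ takes both signs for every light $u$, which contradicts Step 2. ∎

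**Theorem 16.** *Let $\mathcal Y=\mathcal Y_0\times\{0,1\}^m$ and $B_y=(B^0_{y_0};y_1;\dots;y_m)$, where $B^0$ is an arbitrary hidden factor. If $m\ge6a$, then every sparse set indexes independent columns of the generic Jacobian, and $\dim\mathcal M_{A\otimes B}=\rho_b(\mathcal X)-1$.*

*Proof.* We may assume that $\mathcal X$ is sparse. The unnormalized log-probabilities are $L_0(\theta_0)+\sum_{j=1}^m\log(1+e^{v_j})$, where $L_0=\log f_0$ belongs to $B^0$. Suppose that the Jacobian has rank less than $|\mathcal X|$. Lemma 14 gives a space $C$ with

$$k=\dim C>d_0(C)+md,$$

where $d$ is the generic rank of $J_v$ on $C$. Since $V\subseteq T_0$ for all parameters, the construction of $C$ gives $C\subseteq V^\perp$.

Put $s=b-m-1$. Apply the proof of Lemma 4 to $B^0$ with $t_1=1$. After rescaling, the vectors $q_i^\theta/f_0$ tend to $t_i$. So $d_0(C)$ is at least the generic rank of $M(t_2,\dots,t_{s+1})$ on $C$. Replace these $t_i$ by $e^{\alpha w}t_i$ and pass to leading terms, as in Step 1 above. We obtain $d_0(C)\ge D_s(G)$ for a set $G$ of $k$ points.

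Let $e=k-b(d-1)$. Considering separately the subsets of $G$ of rank less than $d$ and those of rank at least $d$, sparsity gives

$$\rho_{s'}(G)\ge s'(d-1)+\min\{s',e\}\qquad\text{for }s'\le b.$$

If $s\ge1$, Lemma 6 provides an $s'$ with $s\le s'\le s+a\le b$ and $D_{s'}(G)=\rho_{s'}(G)$. Concavity gives $D_s(G)\ge\frac s{s'}D_{s'}(G)$, and so

$$D_s(G)\ge s(d-1)+\min\{s,e-a\}.$$

This also holds for $s=0$. If the minimum equals $e-a$, then $k>D_s(G)+md$ reduces to $d-1>m-a$, which is impossible because $d\le a$. So the minimum equals $s$, and $k>(b-1)d$. This contradicts Lemma 15. ∎

The linear dependence on $a$ cannot be improved, apart from the constant (Example 21).

## 6 Interacting Hidden Variables

Let $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_m$, where $\mathcal Y_j=\{0,\dots,|\mathcal Y_j|-1\}$ has at least two elements. Let $\Lambda$ be an inclusion closed family of subsets of $[m]$ that contains the singletons. The hierarchical model with interactions $\Lambda$ has the space $W$ spanned by the functions that depend only on $(y_j)_{j\in\lambda}$ for some $\lambda\in\Lambda$.

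Two distinct variables are *neighbors* if they form a member of $\Lambda$. A *non-face* is a subset of $[m]$ that is not in $\Lambda$. It is *connected* if it induces a connected subgraph of the neighbor graph.

Write $z\le y$ if $z$ agrees with $y$ on the support of $z$, and let

$$\mathcal Z=\{z\in\mathcal Y:\operatorname{supp}z\in\Lambda\}.$$

The indicators of the sets $\{y:y\ge z\}$, $z\in\mathcal Z$, form a basis of $W$ [11, Section 4]. Thus $b=|\mathcal Z|>m$. With $t_y=e^{\theta(\cdot,y)}$, we have

$$q_z^\theta=\sum_{y\ge z}t_y,\qquad t_y=\prod_{z\in\mathcal Z,\ z\le y}s_z,$$

where the $s_z\in\mathcal T$ are free parameters. By Möbius inversion, the $t_z$ with $z\in\mathcal Z$ can also be taken as free parameters, and every $t_y$ is a Laurent monomial in them. We write $e_j\in\mathcal Y$ for the $j$-th unit vector, and $e_\mu=\sum_{j\in\mu}e_j$.

**Lemma 17.** *Let $j_1,\dots,j_h$ be distinct variables. For each $l$, let $z^l\in\mathcal Z$ be supported on neighbors of $j_l$ and vanish at $j_1,\dots,j_h$. Define the following data.*

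- *$n_l$ is the indicator of the states $z\in\mathcal Z$ that vanish at $j_l$ and agree with $z^l$ on the neighbors of $j_l$.*
- *$g_l=t_{z^l+e_{j_l}}/t_{z^l}$.*
- *$\mathcal I$ consists of the sets $L\subseteq[h]$ for which no two of the $j_l$, $l\in L$, are neighbors.*

*Then the tuple (3) is a limit of tuples $q^\theta$ whose members have been multiplied by positive scalars.*

*Proof.* Let $c(y)$ count the non-zero entries of $y$, except for entries $y_{j_l}=1$. Let $c_l(y)$ count the neighbors of $j_l$ at which $y$ differs from $z^l$. The function

$$w(y)=-(h+1)\,c(y)-\sum_{l:\ y_{j_l}=1}c_l(y)$$

involves only single variables and pairs of neighbors, so it lies in $W$.

Change one zero entry of $y$ to a non-zero value. Unless this sets some $y_{j_l}$ to $1$, the first term drops by $h+1$ and the second rises by at most $h$. If it sets $y_{j_l}$ to $1$, then $w$ is unchanged when $c_l(y)=0$ and decreases otherwise. Here we use that every $z^k$ vanishes at $j_1,\dots,j_h$.

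It follows that $w(y)\le w(z)$ for $y\ge z$. Equality holds exactly when $y=z+\sum_{l\in L}e_{j_l}$, with $L\in\mathcal I$ and $n_l(z)=1$ for all $l\in L$. In that case $t_y=t_z\prod_{l\in L}g_l$, because the effect of changing one variable depends only on its neighbors.

Add $\alpha w(y)$ to $\theta(x,y)$, multiply $q_z^\theta$ by $e^{-\alpha w(z)}$, and let $\alpha\to\infty$. ∎

**Theorem 18.** *There are bounds $K_1(a)=O(a^9)$ and $K(a)=\exp(O(a^3\log a))$ with the following property. Let $A$ be any visible factor of rank at most $a$, and let $B$ be the hidden factor of a hierarchical model with interactions $\Lambda$. Suppose that one of these conditions holds:*

1. *at least $6a$ hidden variables are binary and have no neighbors;*
2. *$\Lambda$ has $K_1(a)$ pairwise disjoint connected non-faces;*
3. *$\Lambda$ has $K(a)$ pairwise disjoint non-faces.*

*Then the independent sets of columns of the generic Jacobian are exactly the sparse sets, and*

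$$\dim\mathcal M_{A\otimes B}=\min_{S\subseteq\mathcal X}\big(|\mathcal X\setminus S|+b\,r(S)\big)-1.$$

*Proof.* Independent sets of columns are always sparse. By Proposition 3, only the converse needs a proof. Under condition 1 this is Theorem 16.

For the other conditions, suppose that some sparse set indexes dependent columns of the generic Jacobian. Replace $\mathcal X$ by a minimal such set. Its dependencies have full support, so $\mathcal X$ is dense by Lemmas 4 and 8.

Take $K_1(a)\ge\max\{b_1(a),2a\Delta\}$ and $K(a)\ge\max\{K_1(a),b_2(a)\}$. Since $b>m$, Proposition 12 applies and provides an $h\le a\Delta$. If $h=0$, Lemma 4 gives a contradiction. Otherwise it suffices to choose the data in Lemma 17 so that they form a twist of order $h$, which must be separated under condition 2. A limit of Jacobians then has independent columns, which is again a contradiction.

*Condition 2.* A connected non-face that is not a clique contains an induced path on three variables. A non-face that is a clique contains a minimal non-face of size at least three. Replace the given non-faces by such subsets $\mu_1,\mu_2,\dots$. Order them so that the number $m_l$ of non-zero states $z\in\mathcal Z$ with $z\le e_{\mu_l}$ is non-decreasing. For $l\le h$ we make the following choices.

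If $\mu_l$ is a path with ends $j,j'$ and middle vertex $v$, let $j_l=j$ and $z^l=e_v$. Then $g_l=t_{e_v+e_j}/t_{e_v}$, and we take $p_l=e_v+e_j$ and $o_l=e_v$.

If $\mu_l$ is a minimal non-face, choose any $j_l\in\mu_l$ and let $z^l=e_{\mu_l\setminus\{j_l\}}$. Möbius inversion gives

$$g_l=\prod_{\lambda\subsetneq\mu_l,\ \lambda\ne\mu_l\setminus\{j_l\}}t_{e_\lambda}^{\,(-1)^{|\mu_l\setminus\lambda|+1}}.$$

Take $p_l$ and $o_l$ to be the states $e_\lambda$ of two other maximal proper subsets of $\mu_l$.

In both cases put $i_l=e_{\mu_l\setminus\{j_l\}}$. Let $i_l'$ be the unit vector of a variable in $\mu_{h+l}$. None of these indices occurs in the monomials. The monomials involve at most $1+\sum_{l\le h}(m_l-1)\le b/2$ indices.

Each $z^l$ is non-zero and supported in $\mu_l$. Hence $n_l(i_k)=0$ for $k\ne l$, and $n_l(i_k')=0$ for all $k$. Also $n_l(i_l)=1$. So $P$ is the identity matrix, and we have a separated twist.

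*Condition 3.* Replace each non-face by a minimal one. Those of size at least three are connected. If conditions 1 and 2 both fail, at least $K(a)-K_1(a)-3a$ of the non-faces are pairs $\{j_l,j_l'\}$ in which $j_l$ has a neighbor or has at least three states.

For these pairs take $z^l=0$, so that $g_l=t_{e_{j_l}}/t_0$. Put $i_l=e_{j_l'}$. If $j_l$ has at least three states, put $i_l'=2e_{j_l}$. Otherwise put $i_l'=e_{j_l}+e_v$ for a neighbor $v$ of $j_l$. A state occurs as $i_l'$ for at most two values of $l$. After discarding at most half of the pairs, all the $i_l$ and $i_l'$ are distinct, and none of them occurs in a monomial.

The matrix $\big(n_l(i_k)-n_l(i_k')\big)_{l,k}$ has entries in $\{0,1,-1\}$ and ones on the diagonal. Take $K(a)$ so large that at least $3^{6h}$ pairs remain, which is compatible with the stated order of growth. By Ramsey's theorem there is a principal submatrix of size $2h$ whose entries above the diagonal all have the same value $\beta$.

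If $\beta=0$, use its first $h$ rows and columns. They form a triangular matrix with permanent $1$. If $\beta\ne0$, use its first $h$ rows and last $h$ columns. They form a constant matrix with permanent $\beta^hh!$. In both cases the selected rows define a rooted twist, and the selected columns supply the indices for (T2). ∎

Dividing the variables into groups of size $k+1$ gives the statement announced in the introduction.

**Corollary 19.** *Let $A$ be arbitrary, and let the hidden factor be a hierarchical model on $m$ variables whose interactions have order at most $k$.*

- *If $m\ge(k+1)K(a)$, then $\dim\mathcal M_{A\otimes B}=\rho_b(\mathcal X)-1$.*
- *If $\Lambda$ consists of all sets of size at most $k$, with $k\ge2$, then $m\ge(k+1)K_1(a)$ suffices.*

For rational $A$, the matroid union algorithm [12] evaluates this dimension in deterministic polynomial time. Theorem 18 also determines the Kruskal rank of the generic Jacobian, whose study was suggested in [11]. Its smallest dependent sets of columns are the smallest sets with $|S|>b\,r(S)$.

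For hierarchical visible factors the formula reduces to the parameter count.

**Corollary 20.** *Under the hypotheses of Theorem 18, if the visible factor is any hierarchical model, then*

$$\dim\mathcal M_{A\otimes B}=\min\{\operatorname{rank}(A)\operatorname{rank}(B),|\mathcal X|\}-1.$$

*Proof.* The function $S\mapsto|\mathcal X\setminus S|+b\,r(S)$ is submodular, so it has a unique largest minimizer. Relabeling the states of the individual visible variables preserves $r$ and acts transitively on $\mathcal X$. Hence this minimizer is $\emptyset$ or $\mathcal X$. ∎

## 7 Conclusion

We have shown that the dimension of a Kronecker product model is governed by the matroid of its visible sufficient statistics. The matroid union bound is correct up to $\binom{\lceil a/2\rceil}{2}$ for all pairs of factors, and the largest loss is incurred by mixtures. For hidden hierarchical models with enough disjoint non-faces, the bound is exact. In that range the dimension depends on the hidden model only through its number of parameters. No packing or covering condition on the visible states is needed.

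Several questions remain. We have not optimized the thresholds. The exponential bound comes only from rooted twists, which we need for instance when the hidden graph is a star. We do not know whether $K(a)$ can be taken linear in $a$. Proposition 12 is not restricted to hierarchical models, and it would be interesting to characterize all hidden factors for which (1) is an equality for every $A$ of a given rank. For mixtures, Theorem 7 bounds the additional defect but does not classify the matrices $A$ for which it is positive. Finally, our results concern the dimension of the model itself and do not determine its tropical dimension.

## Appendix

### A Examples

Both examples are classical defective secant varieties. Here they delimit our results.

**Example 21.** Let the columns of $A$ be the vectors $e_i+e_j\in\mathbb R^a$, $1\le i\le j\le a$. A set $S$ of columns is a graph with loops. A component with $v$ vertices either is bipartite, with rank $v-1$ and at most $\binom v2$ edges, or has rank $v$ and at most $\binom{v+1}2$ edges. Hence $|S|\le\binom{r(S)+1}2$, and

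$$\rho_b(\mathcal X)=\min\Big\{ab,\binom{a+1}2\Big\}.$$

The unnormalized $b$-mixture consists of symmetric matrices of rank at most $b$. So $D_b(\mathcal X)\le ab-\binom b2$ for $b\le a$. At $b=\lceil a/2\rceil$ the error in (1) is at least $\Delta$, and Theorem 7 is sharp.

Now take $m$ independent binary hidden units. Since $D_2(\mathcal X)\le2a-1$, each space $V\sigma(v_j)$ adds at most $a-1$ dimensions to $V$. The Jacobian has rank at most $a+m(a-1)$. This is less than $\rho_{m+1}(\mathcal X)$ whenever $1\le m<a/2$. Thus the thresholds in conditions 1 and 3 of Theorem 18 must grow at least linearly in $a$.

**Example 22.** Let $b\ge3$ be odd, and let the columns of $A$ be $(1,i,j)$ with $0\le i\le2$ and $0\le j<b$. A line contains at most $b$ of these points, so $\rho_b(\mathcal X)=|\mathcal X|=3b$.

A dependency of the mixture Jacobian is a polynomial of bidegree at most $(2,b-1)$ that is singular at $b$ prescribed points. Polynomials of bidegree at most $(1,(b-1)/2)$ have $b+1$ coefficients, so a non-zero one vanishes at all these points. Its square is a dependency. Hence (1) is strict.

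The full interaction model on $m$ ternary hidden variables is the mixture with $b=3^m$. So neither many hidden states nor many hidden variables suffice, unless some interactions are missing.

## References

[1] B. Ådlandsvik. Varieties with an extremal number of degenerate higher secant varieties. *J. Reine Angew. Math.*, 392:16–26, 1988.

[2] D. Antolini, G. Montúfar, and A. Oneto. Hadamard ranks of algebraic varieties. arXiv:2510.05231, 2025.

[3] J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93:252–268, 1971.

[4] M. V. Catalisano, A. V. Geramita, and A. Gimigliano. Secant varieties of $\mathbb P^1\times\cdots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *J. Algebraic Geom.*, 20:295–327, 2011.

[5] M. A. Cueto, J. Morton, and B. Sturmfels. Geometry of the restricted Boltzmann machine. In *Algebraic Methods in Statistics and Probability II*, Contemp. Math. 516, pages 135–153. AMS, 2010.

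[6] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 212:349–363, 2008.

[7] J. Draisma, J. Rau, and C. H. Yuen. The dimension of an amoeba. *Bull. Lond. Math. Soc.*, 52:16–23, 2020.

[8] J. F. Geelen. Maximum rank matrix completion. *Linear Algebra Appl.*, 288:211–217, 1999.

[9] A. Laface, A. Massarenti, and R. Rischter. On secant defectiveness and identifiability of Segre–Veronese varieties. arXiv:2006.02395, 2020.

[10] F. Mohammadi, J. Sidman, and L. Theran. Terracini matroids: algebraic matroids of secants and embedded joins. arXiv:2511.03389, 2025.

[11] G. Montúfar and J. Morton. Dimension of marginals of Kronecker product models. *SIAM J. Appl. Algebra Geom.*, 1:126–151, 2017. Section numbers refer to arXiv:1511.03570.

[12] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[13] A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.
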